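# On the odd cycles in the assignment problem for random symmetric matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cycle structure of the optimal assignment for a large random symmetric matrix or, equivalently, of the optimal fractional perfect matching of the complete graph. The numbers of short odd cycles are asymptotically Poisson, with means given by traces of an integral operator. The long cycles have length of order $\sqrt N$, and we find their joint limit law. The total number of odd cycles obeys a central limit theorem around $\frac14\log N$. The probability that there are none decays like $N^{-1/4}$, with a constant that we compute. For uniform or exponential costs, this says that the linear relaxation of the matching problem is exact with probability asymptotic to $4\Gamma(3/4)\pi^{-1/2}(3N)^{-1/4}$. The results hold in every pseudo-dimension $\nu\ge1$ and for the symmetric ensemble of Esteve and Falceto.

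## 1. Introduction

The *assignment problem* (AP) for an $N\times N$ matrix $(d_{ij})$ asks for a permutation $\sigma$ of least total cost $\sum_i d_{i\sigma(i)}$. If all cycles of $\sigma$ must have length two, one obtains the *simple matching problem* (SMP). For a symmetric matrix the AP is the linear relaxation of the SMP, also called the *fractional matching problem*, and its solution consists of two-cycles and cycles of odd length [2]. The latter are the only obstruction to the relaxation being exact.

Most work on random costs concerns the optimal value. Its limit was predicted by Mézard and Parisi [3]. It was proved by Aldous [4] for densities that are positive at the origin, and by Wästlund [5] and Salez [6] for densities that vanish like a power. For exponential costs and suitable loops, Wästlund [7] found the mean value of the relaxation at every $N$.

Odd cycles enter through the finite-size corrections [8]. Replica and cavity studies attribute to them the difference between the SMP and its relaxation [10, 11]. A heuristic cut-off at lengths of order $\sqrt N$ was proposed in [9].

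Esteve and Falceto [1] studied the optimal permutation itself, for the matrices $R_{ij}+\lambda R_{ji}$. At the symmetric point their simulations show of the order of $\sqrt N$ one-cycles. They also suggest that the mean number of $k$-cycles tends to $1/k$ for odd $k\ge3$, as for a uniform permutation. The paper closes by asking for a theory of the model. We know of no earlier determination of the number of odd cycles, of their lengths, or of the probability that they are absent.

In this paper we answer these three questions in the symmetric case. The value $1/k$ turns out to be only approximate: for each fixed odd $k\ge3$ the limit in the ensemble of [1] is strictly smaller. The exponent $1/4$ that we obtain is the one conjectured by Mertens [12] for a different model, the stable roommates problem (see also [13]).

Several of our tools are borrowed.

- Conditioning on a dual solution goes back to [14], and an exact change to dual variables was recently used for the bipartite problem by Mordant [15].
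- Lemma 1 is an expansion argument of the kind used in [16].
- The cuts of section 6 are a form of Nummelin's splitting [17].
- Identifying a limit law through a biasing identity is in the spirit of [18].

The main new step is to halve the demand of one vertex. The resulting solution has the same statistical weight as a collection of odd cycles, and this gives a closed equation for their total length.

Sections 2 and 3 describe the model and state the results. Section 4 gives the exact law of the solution, and section 5 treats the short cycles. Sections 6 and 7 prepare the study of the long cycles, which is carried out in sections 8 and 9. In section 10 we evaluate the constants, and we finish with some open questions.

## 2. Description of the problem

We consider two ensembles of symmetric matrices, labelled by $\theta\in\{0,1\}$.

*Ensemble $\theta=0$.* One-cycles are forbidden, $d_{ii}=+\infty$. The entries above the diagonal are independent and non-negative, with a common density $\rho(x)\sim x^{\nu-1}$ as $x\to0^+$. The real number $\nu\ge1$ is the *pseudo-dimension*. Uniform and exponential costs have $\nu=1$.

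*Ensemble $\theta=1$.* This is the ensemble of [1]. For all $i,j$ we have $d_{ij}=R_{ij}+R_{ji}$, where the $R_{ij}$ are independent and non-negative, with a common density that tends to $1$ at $0^+$. Here $\nu=2$.

The optimal permutation is almost surely unique up to the orientation of its cycles, which we choose at random. Let $p_k$ be its number of $k$-cycles and $P_k=\mathbb E\,p_k$. From now on *odd cycle* means a cycle of odd length at least three. We denote by $n_{\rm odd}$ the number of odd cycles and by $S$ their total length, so that $N=p_1+2p_2+S$.

Put $h(x)=x^{\nu-1}1_{x>0}$. The Mézard–Parisi equation

$$F(x)=\exp\Big(-\int h(x+y)F(y)\,dy\Big)\tag{1}$$

has exactly one solution of the form $F(x)=\mathbb P(X>x)$ with $X$ a real random variable. This is proved in [4] for $\nu=1$, where $F(x)=1/(1+e^x)$, and in [6] for $\nu>1$. By (1), $F$ is positive and decays at least exponentially. The density of $X$ is $F\phi$, where $\phi(x)=\mathbb E\,h(x+X)$.

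On $L^2(F\,dx)$ consider the self-adjoint Hilbert–Schmidt operator

$$(Tf)(x)=\int h(x+y)f(y)F(y)\,dy .$$

We have $T\phi=\phi$, and $T^2$ has a strictly positive kernel. Hence $1$ is a simple eigenvalue and all the others have smaller modulus. Define

$$\tau_k=\operatorname{Tr}T^k,\qquad K=\sqrt2\,\exp\Big(-1+\sum_{k\ge3\ \rm odd}\frac{\tau_k-1}{k}\Big),$$

$$Z=\int F\phi^2,\qquad \kappa=\frac1{Z^2}\int F\phi^3,\qquad \alpha=\frac{\theta F(0)}Z .$$

Finally, let $L$ and $U$ be independent random variables. Here $U$ has the arcsine law ${\rm Beta}(\frac12,\frac12)$, and

$$\mathbb P(L>x)=\exp(-\alpha x-\kappa x^2/4),\qquad x\ge0 .\tag{2}$$

## 3. Results

**Theorem.** *In both ensembles the following hold as $N\to\infty$.*

*i) Short cycles. The variables $p_3,p_5,\dots$ converge, in law and with all joint moments, to independent Poisson variables with means $\tau_k/k$. Moreover $p_1/\sqrt N\to\theta\,\mathbb EX^+$ in $L^2$.*

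*ii) Long cycles. $S/\sqrt N$ converges in law to $LU$. Jointly with this, the ranked lengths of the odd cycles, divided by $S$, converge to an independent Poisson–Dirichlet sequence of parameter $1/2$.*

*iii) Number of cycles. $(n_{\rm odd}-\frac14\log N)/\sqrt{\frac14\log N}$ converges in law to a standard normal variable.*

*iv) Absence of odd cycles. With $N$ restricted to even values when $\theta=0$,*

$$\mathbb P(n_{\rm odd}=0)\sim\frac{(2-\theta)\,\mathbb E L^{-1/2}}{K\sqrt\pi}\;N^{-1/4}.$$

**Proposition.** *For integer $\nu$ we have $\tau_k<1$ for every odd $k\ge3$. For $\nu=1$ the eigenvalues of $T$ are $1,-\frac12,\frac13,-\frac14,\dots$, and $\kappa=\frac43$, $K=\frac12$.*

Thus, for uniform or exponential costs,

$$kP_k\to(1-2^{1-k})\zeta(k)\qquad(k\ge3\text{ odd}),$$

and for even $N$

$$\mathbb P(\text{the AP and the SMP have the same solution})\sim\frac{4\,\Gamma(3/4)}{\sqrt\pi}\,(3N)^{-1/4}\approx2.101\,N^{-1/4}.$$

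## 4. The exact law of the solution

### 4.1. The linear programme

Regard $\ell_{ij}=N^{1/\nu}d_{ij}$ and $\ell_i=N^{1/\nu}d_{ii}/2$ as the costs of the edges and loops of a complete graph. Write their hazard rates as $h_N/N$ and $g_N/N$. Uniformly for $x\le\log^3N$,

$$h_N(x)=(1+o(1))\,h(x),\qquad g_N(x)=(1+o(1))\,\theta\sqrt N\,1_{x>0}.\tag{3}$$

We alter the laws above $\log^3N$ so that (3) holds uniformly on the whole line. By Lemma 1 below and complementary slackness, this changes the optimum with probability smaller than any power of $N$. Let $H_N$ and $H$ be the primitives of $h_N$ and $h$ that vanish at $0$.

An *instance* is a complete graph of any size with independent costs having these laws. The letters $n,n'$ always denote sizes $N+O(1)$, and $\mathbb P_n$ refers to an instance of size $n$. The constants $c,C>0$ may change from line to line.

Given demands $\delta_i\in[0,1]$, we minimise

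$$\sum_{i<j}\ell_{ij}z_{ij}+\sum_i\ell_iz_i\quad\text{subject to}\quad z\ge0,\quad z_i+\sum_{j\ne i}z_{ij}=\delta_i .$$

The dual problem maximises $\sum\delta_iy_i$ subject to $y_i+y_j\le\ell_{ij}$ and $y_i\le\ell_i$. Unspecified demands equal $1$. Let $D(G)$ be the optimal value of the instance $G$, and put $X_v(G)=D(G)-D(G-v)$.

For fixed demands the primal optimum is almost surely unique, so the columns of its support are linearly independent. Each component of the support is therefore a tree, or is unicyclic with a loop or an odd cycle. A leaf of demand $1$ lies in an isolated edge. We use three consequences.

**(L1)** With unit demands the components are isolated edges, loops, and odd cycles carrying the value $\frac12$. This is the solution of the AP.

**(L2)** If one vertex $0$ has demand in $(0,1)$, its component is a *lollipop*. This is a path, the *stem*, leading from the *root* $0$ to a *junction* that lies on an odd cycle or carries a loop. The stem may have length zero.

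The values on the stem alternate between $\delta_0$ and $1-\delta_0$. So every lollipop carries a positive solution for all $\delta_0\in(0,1)$. The optimal support does not depend on $\delta_0$, its optimal duals remain optimal at $\delta_0=0$ and $\delta_0=1$, and they satisfy $y_0=X_0(G)$.

As $\delta_0\to1$ the other components do not change. The cycle or loop of the lollipop survives if the stem has an even number of edges. Everything else in the lollipop breaks into isolated edges.

**(L3)** Let $(\delta_1,\delta_2)$ range over the unit square, with optimal value $D(\delta_1,\delta_2)$. The variables of a basic solution are signed sums of distinct demands, or halves of such sums. Their signs can therefore change only on the sides and diagonals of the square. On each of the four resulting closed triangles a single dual vector is optimal.

In particular, for $j=0,1$, the differences $D(1,j)-D(0,j)$ and $D(j,1)-D(j,0)$ are values of $y_1$ and $y_2$, respectively, for duals that are optimal at the centre $(\frac12,\frac12)$. At the centre, either $y_1$ and $y_2$ are uniquely determined, or the support has a component that is a path from $1$ to $2$. In the second case $y_1+y_2$ or $y_1-y_2$ is determined. In both cases the ranges of $y_1$ and $y_2$ are intervals of the same length, which we call $\Delta$.

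Call $y$ *admissible* if it is an optimal dual for unit demands, or for demands with exactly two entries equal to $\frac12$ and the rest equal to $1$.

**Lemma 1.** *For every $p$, with probability $1-O(N^{-p})$, the $k$-th largest entry of every admissible $y$ satisfies $y_{(k)}\le C_p\log^2(en/k)$ for all $k$. Consequently*

$$\mathbb E\sup_y\frac1n\sum_v(y_v^+)^p=O(1),\qquad \mathbb E\,(X_v(G)^+)^p=O(1),\tag{4}$$

*and $X_v(G)$ is tight.*

*Proof.* Following the components of the support gives an injection $\sigma$, undefined at one vertex at most, with $y_v+y_{\sigma(v)}\ge0$.

Put $t_k=A\log(en/k)$ with $A$ large. The probability that some set of $k\le n/4$ vertices has at most $2k$ outside neighbours through edges of cost at most $t_k$ is bounded by

$$\sum_{k\le n/4}(en/k)^{3k}e^{-k(n-3k)H_N(t_k)/N}=O(N^{-p}).$$

By another union bound, every set of $\lfloor n/4\rfloor$ vertices spans an edge of cost at most $A$, except with exponentially small probability.

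Outside these events $y_{(\lfloor n/4\rfloor)}\le A/2$. Also, the $k$ highest vertices have at least $2k+1$ neighbours $v$ with $y_v\le t_k-y_{(k)}$. Applying $\sigma$ gives $y_{(k)}\le y_{(2k)}+t_k$, and iteration proves the bound.

For (4), on the exceptional event use $y_v\le\max\ell_{ij}$ and Cauchy–Schwarz. The second estimate follows from the first by (L2) and exchangeability.

Finally, let $y$ be an optimal dual of $G-v$. Weak duality gives $X_v(G)\ge\min(\ell_v,\min_i(\ell_{vi}-y_i))$. Hence

$$\mathbb P(X_v(G)<-M)\le N^{-1}\,\mathbb E\sum_iH_N(y_i-M)=O(1/M).\qquad\square$$

Fix $C_0$ large and call a vector *tame* if $\sum_v(1+y_v^+)^\nu\le C_0N$. Let $\mathcal R$ be the event of Lemma 1 for $p=2$. On $\mathcal R$ all admissible vectors are tame.

### 4.2. Weights

Add $t$ new vertices, with fresh costs, to an instance $G$. We say that $u\in\mathbb R^t$ *fits* $G$ if $G$ has an optimal dual $y$ such that $(u,y)$ is dual feasible in the enlarged instance. For $G$ of size $n-t$ define

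$$q_n(u)=\frac{n!}{(n-t)!\,N^t}\,\mathbb P(u\text{ fits }G).$$

Define $w_n(u)$ in the same way, requiring in addition that the optimum of $G$ has no odd cycle. Define $q_n^*$ and $w_n^*$ by requiring also that $(u,y)$ can be chosen tame. All four functions are symmetric in the entries of $u$.

A *diagram* $\gamma$ is a finite directed graph with a real *potential* $u_i$ at each vertex. Diagrams of a given shape carry the measure, or *weight*,

$$d\gamma=\frac1{|{\rm Aut}|}\prod_{\text{edges }ij}h_N(u_i+u_j)\prod_{\text{loops }i}g_N(u_i)\prod_i du_i .$$

Neighbouring potentials therefore have a positive sum. Components of an optimum are regarded as diagrams with the dual variables as potentials. Stems are directed away from the root.

**Lemma 2.** *In an instance of size $n$:*

*(a) The diagram of all odd cycles has law $w_n(u)\,d\gamma$. The mean measure of finite collections of odd cycles and loops of the optimum is $q_n(u)\,d\gamma$.*

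*(b) For $\delta_0=\frac12$, the lollipop together with the other odd cycles has law $n^{-1}w_n(u)\,d\gamma$. The lollipop alone has law $n^{-1}q_n(u)\,d\gamma$.*

*(c) At the centre in (L3), the path from $1$ to $2$, integrated over the optimal values of $y_2$, has mean measure $\frac N{n(n-1)}q_n(u)\,d\gamma$.*

*Proof.* In (a) and (b), fix a copy of the underlying graph, with $t$ vertices. Its $t$ edge and loop costs are in linear bijection with the potentials that saturate them. The Jacobian is $2$ for each odd cycle, and this factor is shared between the two orientations.

By complementary slackness, the copy is a union of components of the optimum exactly when its potentials extend an optimal dual of the remaining instance to a feasible vector.

An edge cost has density $N^{-1}h_N(s)\,\mathbb P(\ell_{ij}>s)$. The last factor is already included in the probability of fitting, and the same is true for loops. Counting copies gives the formulae.

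In (c) there are $t-1$ edges, and the map from $u$ to the edge costs and $y_2$ has Jacobian $1$. $\square$

The starred weights dominate the restrictions of these measures to $\mathcal R$.

Suppose that $u'$ is obtained from $u$ by deleting at most $r$ entries and adding at most $r$ entries not exceeding $M$. Let $n'-n$ be the change in the number of entries. Then

$$w_{n'}(u')\ge c_{r,M}\,w_n^*(u),\qquad q_{n'}(u')\ge c_{r,M}\,q_n^*(u).\tag{5}$$

Indeed, the instance $G$ has the same size on both sides, and deleting entries only removes constraints. Given a tame vector, the fresh costs at the added vertices satisfy their constraints with probability bounded below, by (3).

## 5. Short cycles

**Lemma 3.** *If $G$ has size $n$ and $x\in\mathbb R^r$ is fixed, then $\mathbb P(x\text{ fits }G\mid G)\to\prod_iF(x_i)$ in probability.*

*Proof.* Call the new vertices $1,\dots,r$ and put $X_i=X_i(G+i)$. Given $G$, these variables are independent and identically distributed. By weak duality, $x$ can fit only if $x_i\le X_i$ for all $i$.

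*Step 1: long paths are rare.* Take a path diagram with $t$ vertices and last potential $u_t\ge-M$. At least $(t-2)/2$ of its other vertices have non-negative potential. Choose one of them. Join the end of the path to it through one or two new vertices with potentials in $[M+1,M+2]$, the number being chosen to create an odd cycle.

The new edges have weight bounded below. Given the number of new vertices, the resulting lollipop determines the path and the chosen vertex. Since the law in Lemma 2(b) has mass one, (5) gives

$$\frac1N\sum_{t>k}\int_{\text{paths with }t\text{ vertices},\ u_t\ge-M}q_n^*(u)\,d\gamma\le\frac{C_M}k\qquad(k\ge3).\tag{6}$$

On $\mathcal R$ the support uses only costs $O(\log^2N)$. So a path of bounded length between two given vertices has probability $o(1)$. The same holds for a loop, or a cycle of bounded length, through a given vertex.

*Step 2: two vertices decouple.* Apply (L3) to $G+1+2$, and let $\varepsilon<1$. If $\Delta>\varepsilon$ and $X_2\ge1-M$, the optimal values $y_2\ge-M$ fill an interval of length at least $\varepsilon$. Lemma 2(c), Step 1 and the tightness of $X_2$ show that $\Delta\to0$ in probability. In particular,

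$$X_1(G+1+2)-X_1(G+1)\to0\quad\text{in probability}.\tag{7}$$

The dual vector of the triangle adjacent to the side $\delta_2=0$ is optimal at $(0,0)$. It has $y_1=X_1$ and $y_2\ge X_2-\Delta$. Thus $(X_1-\varepsilon,X_2-\varepsilon)$ fits $G$ with probability tending to one.

*Step 3: from pairs to $r$ vertices.* As in 2-satisfiability, the optimal duals of $G$ are closed under the coordinatewise median of three vectors. Indeed, for any two coordinates, one of the three vectors is at least as large as the median in both, and one is at most as large in both. So both the constraints and the equalities on the support are preserved.

Let $\mathcal Y_i$ be the set of optimal duals with $y_v\le\ell_{iv}-x_i$ for all $v$. If two of three optimal duals belong to $\mathcal Y_i$, so does their median. By induction, the sets $\mathcal Y_i$ have a common point as soon as they intersect pairwise: take the median of three points, each lying in all the sets except possibly one, with a different exception for each.

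Hence $(X_i-\varepsilon)_{i\le r}$ fits $G$ with probability tending to one. It remains to prove that $\mathbb P(X_1>x\mid G)\to F(x)$.

*Step 4: the cavity equation.* We first claim that vertex $1$ lies in an isolated edge of the optimum of $G+1$ with probability tending to one. Loops and short cycles were excluded in Step 1.

By (4), $y_v\ge-y_{\sigma(v)}$ and exchangeability, we may discard probability $O(1/M)$ and assume that vertex $1$ and its predecessor on a long cycle have potentials in $[-M,M]$. The edge between them then has weight at most $C_M$. Deleting it and applying (6) proves the claim.

Now $X_1\le\ell_{1v}-X_v(G)$ for every $v$, with equality if $1$ is matched to $v$. Therefore, in probability,

$$\mathbb P(X_1>x\mid G)-\exp\Big(-\frac1N\sum_vH_N(x+X_v(G))\Big)\to0 .\tag{8}$$

Let $\mu_G$ be the empirical law of the $X_v(G)$. For a bounded Lipschitz function $f$ and fixed vertices $v\ne v'$,

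$$\mathbb E\big(\mu_G(f)-\mathbb E[f(X_1)\mid G]\big)^2=\mathbb E\big[(f(X_v(G))-f(X_1))(f(X_{v'}(G))-f(X_2))\big]+o(1).$$

By (7), all four variables on the right may be computed in $G+1+2$ at a cost $o(1)$. The expectation then vanishes by exchangeability.

Lemma 1 gives tightness of $\mu_G$ and the moments needed to pass to the limit in (8). Every subsequential limit thus has, almost surely, a tail function solving (1). Uniqueness finishes the proof. $\square$

*Proof of i).* By Lemma 2(a), a joint factorial moment of $p_1,p_3,p_5,\dots$ is an integral of $q_N(u)$ over a fixed union of loops and cycles. Lemma 3 gives $q_N(u)\to\prod F(u_i)$.

On the support of the integral $|u_i|\le\max_ju_j$, and $q_N(u)\le\mathbb P(X_1\ge\max_ju_j)$. So (4) justifies dominated convergence. Each $k$-cycle contributes $\tau_k/k$, and each loop contributes $(1+o(1))\,\theta\sqrt N\int_0^\infty F$. The method of moments proves i). $\square$

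We shall need a stronger form of the factorisation.

**Lemma 4.** *Fix $x\in\mathbb R^r$, $r\ge0$. If $\theta=0$, assume that $n'-n\equiv r\pmod 2$. Then, integrating over all diagrams made of odd cycles,*

$$\int\Big|w_{n'}(u,x)-w_n(u)\prod_iF(x_i)\Big|\,d\gamma\to0 .$$

*The integral is bounded uniformly in $x$.*

*Proof.* Let $\gamma$ be the diagram of odd cycles of an instance $G$ of size $n$. The ratio $w_{n+r}(u,x)/w_n(u)$ equals $(1+o(1))\,\mathbb P(x\text{ fits }G\mid\gamma)$. Lemma 3 therefore settles the case $n'=n+r$. It remains to take $r=0$ with $n'=n+2$, and also with $n'=n+1$ when $\theta=1$.

Let $E$ be the event that $\{1,2\}$ is an isolated edge in the optimum of $G+1+2$. On $E$ the odd cycles are those of $G$. Summing over the partner of vertex $1$ gives

$$\mathbb P_{n+2}(\gamma\in\cdot)\ge(n+1)\,\mathbb P(E,\ \gamma(G)\in\cdot).$$

If $(X_1-\varepsilon,X_2-\varepsilon)$ fits $G$, then resetting $\ell_{12}$ to any value below $X_1+X_2-2\varepsilon$ produces $E$. Let $X'$ be an independent copy of $X$. By the proof of Lemma 3, in probability,

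$$(n+1)\,\mathbb P(E\mid G)\ge\mathbb EH(X+X')-o(1).$$

Since $\mathbb EH(X+X')=-\mathbb E\log F(X)=1$ and both laws have mass one, their total variation distance tends to zero.

For $\theta=1$, the law $\mathbb P_{n+1}$ weighted by $p_1$ has density $\int g_N(x)w_{n+1}(u,x)\,dx$. Divide by $\sqrt N\,\mathbb EX^+$. By i), the result is close to $\mathbb P_{n+1}$. By the case $r=1$, it is close to $\mathbb P_n$. $\square$

## 6. Decomposition into blocks

Let $I=[1,2)$ and $I'=[2,3)$. For a directed edge from a potential in $I$ to one in $I'$, split the weight as $h_N=\frac12+(h_N-\frac12)$. Declare the edge a *cut* when the first term is chosen, that is, with probability $1/(2h_N)$. Other edges are never cuts. From now on diagrams carry these marks.

A *segment* is the part between two consecutive cuts, and it is odd or even according to its number of vertices. Since $I\cap I'=\emptyset$, an odd segment has at least three vertices.

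A *block* is a run of even segments, possibly empty, followed by one odd segment. Its weight includes the cut that ends it. Every block $\beta$ has an odd size $|\beta|$. An odd cycle with at least one cut decomposes uniquely into an odd number of blocks. Conversely, any odd number of blocks, in any cyclic order, form an odd cycle.

The *limiting weight* of a diagram is obtained by replacing $h_N$ with $h$ and $g_N$ with $\theta1_{x>0}$, and multiplying by $\prod F(u_i)$. Consider the Markov chain with transitions

$$h(x+y)F(y)\phi(y)\,dy/\phi(x),$$

with cuts marked by the same rule. It is ergodic, with stationary density $F\phi^2/Z$. After each cut it restarts from the density $1_{I'}F\phi/c_0$, where $c_0=\int_{I'}F\phi$.

Along a complete segment the factors $\phi$ and $c_0$ cancel. Hence the limiting weight of blocks is the law of a block of this chain. It is a probability measure $\Pi$, with finite mean size $m$.

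Let $\tau'_k/k$ be the limiting weight of $k$-cycles without cuts, and let $\hat\Pi(s)$ be the generating function of the block size. The decomposition gives

$$\sum_{k\ge3\ \rm odd}(\tau_k-\tau'_k)\frac{s^k}k=\frac12\log\frac{1+\hat\Pi(s)}{1-\hat\Pi(s)} .$$

Letting $s\uparrow1$, we find

$$\exp\Big(-\sum_{k\ge3\ \rm odd}\frac{\tau'_k}k\Big)=\frac1K\sqrt{\frac2m}.\tag{9}$$

Let $a_b$ be the proportion of permutations of $b$ objects in which every cycle has odd length. Its generating function is $\sqrt{(1+s)/(1-s)}$, so $a_{2j}=a_{2j+1}=4^{-j}\binom{2j}j$. The sequence is non-increasing and $a_b\sim\sqrt{2/(\pi b)}$.

Let $\chi$ be the collection of uncut odd cycles of the optimum. List the blocks of the other odd cycles in random order as $\beta_1,\dots,\beta_B$.

**Lemma 5.** *(a) The law of $(\chi;\beta_1,\dots,\beta_B)$ on $\{B=b\}$ is*

$$a_b\,w_n(u)\,d\chi\,d\beta_1\cdots d\beta_b .\tag{10}$$

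*Given these data, the permutation that sends each block to its successor is uniform among those whose cycles all have odd length.*

*(b) For fixed $r$, the joint law of $(\beta_1,\dots,\beta_r)$ and $(\chi;\beta_{r+1},\dots,\beta_B)$ is within $o(1)$, in total variation, of $\Pi^{\otimes r}\otimes\mathbb P_{n-r}$.*

*Proof.* Part (a) follows from Lemma 2(a), because $w_n$ is symmetric and all cuts have the same weight.

The proof of i) applies equally to cycles with a cut. Their limiting means $(\tau_k-\tau'_k)/k$ have infinite sum, so $B\to\infty$ in probability.

Restrict $\beta_1,\dots,\beta_r$ to bounded sizes and potentials. Their total size has the parity of $r$. By Lemma 4, with total error $o(1)$, we may replace $w_n$ in (10) by their product of $F$'s times $w_{n-r}$ of the other potentials. Since $B\to\infty$, we may also replace $a_b$ by $a_{b-r}$. The result is a restriction of $\Pi^{\otimes r}\otimes\mathbb P_{n-r}$, with mass as close to one as we please. $\square$

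## 7. The lollipop

Take $\delta_0=\frac12$. On the stem, find the first cut, if there is one. Remove the longest run of complete blocks that follows it and ends before the junction. Do the same on the cycle, read from the junction. What remains is the *frame* $\xi$, and the cuts at which the runs start are its *slots*.

A frame is *complete* if its stem has a slot, and it has either a loop or a slot on its cycle. We write $|\xi|$ for its number of vertices.

Let $j$ and $k$ be the numbers of blocks removed from the stem and from the cycle. Let $B^\circ$ count these together with the blocks of the other odd cycles. By Lemma 2(b), the joint law of these data on $\{B^\circ=b\}$ is

$$n^{-1}\,a_{b-j-k}\,w_n(\xi,u)\,d\xi\,d\chi\,d\beta_1\cdots d\beta_b .\tag{11}$$

Here $j+k\le b$, and an index is zero if its slot is missing. The parity of $k$ is fixed by $\xi$, because the cycle is odd.

We first compute the limiting weight of the complete frames. In the next two statements the factor $F(x)$ is left out.

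- The paths that leave a vertex of potential $x$ and end with their first cut have weight $\phi(x)/c_0$, since the chain almost surely reaches a cut.
- The initial portions of a block that end at a vertex of potential $x$ have weight $c_0m\phi(x)/Z$, since the mean occupation measure of a block is $m$ times the stationary law.

A frame with two slots consists of a piece of the first kind at the root, and one piece of the first kind and two of the second at the junction. Using $\int F\phi=1$, its total weight is

$$\int F\frac\phi{c_0}\cdot\int F\frac\phi{c_0}\Big(\frac{c_0m\phi}Z\Big)^2=\kappa m^2 .\tag{12}$$

In the same way, the complete frames with a loop have total weight

$$\int F\frac\phi{c_0}\cdot\theta\int_0^\infty F\,\frac{c_0m\phi}Z=\alpha m .\tag{13}$$

The next lemma shows that no mass escapes to large frames.

**Lemma 6.** *(a) $\mathbb EB^2=O(N)$, and $B^\circ/\sqrt N$ is tight.*

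*(b) $\mathbb P(B^\circ\le b)\le C\big((b+1)/\sqrt N\big)^{3/4}$ for all $b\ge0$.*

*(c) The frame is complete with probability tending to one, and its size and potentials are tight.*

*Proof.* Each estimate modifies a diagram in boundedly many places and applies (5). The result is then recognised as a diagram of Lemma 2 for some size $n'$. Sums over $n'$ have boundedly many terms.

*(a)* Fix a family $\Xi$ of frames of a single shape and of positive limiting weight. We take them with two slots, with potentials in $[1,3)$, and with a cut as the first edge of the stem.

For these frames there are at least $b^2/4$ allowed pairs $(j,k)$, and $a_{b-j-k}\ge a_b$. Comparing (11) with (10) through (5) gives $1\ge cN^{-1}\mathbb E[B^2;\mathcal R]$. Since $B\le n$, this proves the first claim.

By (11), given the frame and a large value of $B^\circ$, with probability at least $c$ half of the blocks or more lie outside the lollipop. By (L2) they belong to the optimum with unit demands. Hence

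$$\mathbb P(B^\circ>M\sqrt N)\le C\,\mathbb P(B>M\sqrt N/2)\le C/M^2 .$$

*Dismantling the lollipop.* Delete the junction. This leaves two paths, possibly empty, or only one if there is a loop. Delete those of their end vertices that have negative potential, and call what remains the *arms*. Since neighbouring potentials have a positive sum, the ends of the arms are non-negative.

Let $Y$ be the largest potential among the junction and the ends of the arms. Every deleted potential lies in $[-Y,Y]$. So, for $M\ge1$ and given arms, all the ways of restoring the deleted part with $Y\le M$ have total weight at most $CM^C$. There is a further factor $\sqrt N$ in the case of a loop.

We reassemble the arms in two ways, using boundedly many new vertices with potentials in $[1,3)$. Every new edge joins a new vertex to a non-negative one, so its weight is bounded below.

*First reassembly.* Ignore the cuts, and build a lollipop whose root is the vertex of potential $Y$.

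- If this vertex is the end of an arm, start the stem with that arm, reversed if necessary.
- If it is the old junction, keep it, and follow it by a new vertex and the arm coming from the stem.

End the stem at a new junction. If there was a loop, give the new junction a loop. Otherwise form an odd cycle from the new junction, the other arm, and two or three new vertices.

Once we know which of these finitely many cases occurred, the arms can be read off from the result. By (5), (L2) and (4), for every $p$,

$$\mathbb P(M\le Y<2M,\ \mathcal R)\le CM^C\sum_{n'}\mathbb P_{n'}(X_0\ge M)\le C_pM^{-p}.\tag{14}$$

*Second reassembly.* Keep the cuts. A *connector* is a path of five new vertices with potentials in $I,I',I,I,I'$, whose first and last edges are cuts. Join the arms into one cycle, with a connector after each arm. If parity requires it, append a sixth vertex to one connector. All other new edges are uncut.

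The middle three vertices of a connector form an odd segment, and we mark the block that it ends. We obtain a diagram of odd cycles with two marked blocks, or one in the case of a loop. It determines the arms up to a bounded number of possibilities. It has at most $B^\circ+4$ blocks, since at most four segments meet the connectors.

Let $E$ be a set of lollipop diagrams, and let $E'$ contain the images of those with $Y\le M$. Let $\#_i$ be the number of ways of marking $i$ blocks so as to obtain an element of $E'$. Then (5) gives

$$\mathbb P(E,\ Y\le M,\ \mathcal R)\le CM^C\sum_{n'}\mathbb E_{n'}\Big[\frac{\#_2}N+\frac{\#_1}{\sqrt N}\Big].\tag{15}$$

*(b)* We may assume that $\varepsilon=(b+1)/\sqrt N\le1$. For $E=\{B^\circ\le b\}$, the right side of (15) is at most $CM^C\varepsilon$. Take $M=\varepsilon^{-1/(4C)}$ and use (14) with $p$ large.

*(c)* By (a) and (14), we may restrict to $Y\le M$ and $B^\circ\le M\sqrt N$. The right side of (15) is then at most $C_M$ times the probability of $E'$ with uniformly chosen marks.

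Apart from the deleted vertices, the frame is contained in the marked blocks, their predecessors and their successors. Each of these is a uniformly chosen block, so its size and potentials are tight by Lemma 5.

If the frame is incomplete, some arm contains no cut. Then a marked block is reached from a marked block in one or two steps of the successor permutation. For this event $\mathbb E\,\#_2=O(\mathbb EB)=O(\sqrt N)$ and $\mathbb E\,\#_1=O(1)$. So (15) tends to zero. $\square$

## 8. Long cycles

**Lemma 7.** *$mB/\sqrt N$ converges in law to $LU$.*

*Proof.* By Lemma 6(a), pass to a subsequence along which $mB/\sqrt N$ has a limit law $\mu$ with finite second moment. By Lemma 5(b), the limit is the same for all sizes $n=N+O(1)$. We now compute it a second time, from the lollipop.

By Lemma 6, at an arbitrarily small cost we may keep only complete frames of bounded size and potentials, and values $b\le M\sqrt N$. In this range

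$$\sum_{j,k}a_{b-j-k}\le C_MNa_b,\qquad\sum_ja_{b-j}\le C_M\sqrt N\,a_b .$$

Hence Lemma 4 allows us to factor out the frame in (11), with total error $o(1)$. Write $W(d\xi)$ for its limiting weight. Comparing with (10), the law of $(\xi,\chi,B^\circ,j,k)$ becomes

$$N^{-1}\,W(d\xi)\;\mathbb P_{N-|\xi|}(d\chi,\ B=b)\;\frac{a_{b-j-k}}{a_b}.\tag{16}$$

For frames with a loop, $N^{-1}$ is replaced by $N^{-1/2}$ and $k=0$.

Put $x=mb/\sqrt N$. Let $y$ be the number of blocks of the optimum with unit demands, on the same scale. We use (L2), (12), (13) and $a_b\sim\sqrt{2/(\pi b)}$. The sums over $j,k$ become integrals and give the following densities on $0<y<x$.

- *Loop.* There are $b-j$ blocks, and the density is $\alpha\sqrt{x/y}$.
- *Odd stem.* There are $b-j-k$ blocks. The parities of both $j$ and $k$ are prescribed, and the density is $\frac\kappa4(x-y)\sqrt{x/y}$.
- *Even stem.* There are $b-j+O(1)$ blocks, and the density is $\frac\kappa4\int_0^y\sqrt{x/s}\,ds=\frac\kappa2\,y\sqrt{x/y}$.

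The Riemann sums converge uniformly for bounded $x$, since their total mass near $x=0$ is $O(x+x^2)+o(1)$. Removing the truncations by monotone convergence, we obtain $\mu(dy)=y^{-1/2}\omega(y)\,dy$, where

$$\omega(y)=\int_y^\infty\Big(\alpha+\frac\kappa4(x+y)\Big)\,\omega(x)\,dx .\tag{17}$$

The function $\omega$ is bounded and continuous, because $\mu$ has a finite second moment.

To solve (17), put $Q(y)=\int_y^\infty(x-y)^{-1/2}\omega(x)\,dx$, so that $Q(0)=1$. We use the identity

$$\int_y^x\frac{\alpha+\kappa(x+s)/4}{\sqrt{s-y}}\,ds=\int_y^x\frac{\alpha+\kappa s/2}{\sqrt{x-s}}\,ds,$$

in which both sides equal $(2\alpha+\kappa y)(x-y)^{1/2}+\frac23\kappa(x-y)^{3/2}$. By Tonelli's theorem, it turns (17) into

$$Q(y)=\int_y^\infty(\alpha+\kappa s/2)\,Q(s)\,ds .$$

Hence $Q(y)=\mathbb P(L>y)$, as given by (2).

The transform $\omega\mapsto Q$ is injective, since applying it twice gives $\pi\int_y^\infty\omega$. It maps $\pi^{-1}\mathbb E[(L-y)^{-1/2};L>y]$ to $\mathbb P(L>y)$. Therefore

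$$\omega(y)=\frac1\pi\,\mathbb E\big[(L-y)^{-1/2};\,L>y\big],\tag{18}$$

which says that $\mu$ is the law of $LU$. $\square$

To pass from blocks to vertices we must exclude long uncut cycles and very large blocks.

**Lemma 8.** *The total length of the uncut odd cycles is tight. Moreover, for every $\varepsilon>0$,*

$$\lim_{r\to\infty}\limsup_{N\to\infty}\ \mathbb E\big[\,|\beta_1|\,;\ |\beta_1|>r,\ B\ge\varepsilon\sqrt N,\ \mathcal R\big]=0 .$$

*Proof.* Open an uncut cycle of length greater than $r$ just before its vertex of highest potential, say $y$. Delete the last vertex if it is negative. The weight so removed is at most $C(1+y)^C$.

Join the resulting path by an uncut edge to the root of a frame in $\Xi$. This gives a frame with two slots, root potential $y$ and at least $r$ vertices. The path is recovered from the position of the first cut. Filling the slots as in Lemma 6(a), we obtain

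$$\varepsilon^2\,\mathbb P\big(\text{some uncut cycle is longer than }r,\ B\ge\varepsilon\sqrt N,\ \mathcal R\big)\le C\sum_{n'}\mathbb E_{n'}\big[(1+X_0^+)^C;\,|\xi|\ge r\big].$$

The right side is small for large $r$, by (4), Cauchy–Schwarz and Lemma 6(c). Together with Lemma 7 and i), this proves the first claim.

For the second claim, close $\beta_1$ into a cycle through its final cut. Choose as junction a non-negative vertex in its second half. For large $r$ there are at least $|\beta_1|/5$ choices. Attach a stem of two new vertices joined by a cut. Insert any number of the other blocks at this cut, and an even number at the final cut of $\beta_1$.

We recover $\beta_1$ as the block of the cycle that contains the junction. The first half of $\beta_1$ contains no complete odd segment, so it belongs to the frame. Thus (5) gives

$$\frac cN\,\mathbb E\big[(B-1)^2|\beta_1|\,;\ |\beta_1|>r,\ \mathcal R\big]\le\mathbb P_{n+2}(|\xi|\ge r/2),$$

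and Lemma 6(c) applies again. $\square$

*Proof of ii).* By Lemma 5(b) with $r=2$ and exchangeability, the empirical law of the block sizes converges in probability to their law under $\Pi$. By Lemmas 7 and 8, their average converges to $m$. The same is true in a uniformly chosen subset containing a positive fraction of the blocks. Hence $S/(mB)\to1$, and each long cycle has asymptotically $m$ vertices per block.

By Lemma 5(a), given $B=b$, the cycle through a given block contains $k$ blocks with probability $a_{b-k}/(ba_b)$, for odd $k$. The permutation of the remaining blocks is again uniform. The ratio $k/b$ tends in law to ${\rm Beta}(1,\frac12)$, and iteration gives the stick-breaking construction of the Poisson–Dirichlet law of parameter $\frac12$. This holds conditionally on $B$, which gives the independence. $\square$

*Proof of iii).* Given $B=b$, the number of cycles of the successor permutation has generating function

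$$a_b^{-1}\,[s^b]\Big(\frac{1+s}{1-s}\Big)^{t/2}\sim\frac{2^{(t-1)/2}\sqrt\pi}{\Gamma(t/2)}\;b^{(t-1)/2},$$

uniformly for $t$ near $1$, by singularity analysis [19]. It is therefore asymptotically normal with mean and variance $\frac12\log b$. By Lemma 7, $\log B-\frac12\log N$ is tight. By Lemma 8, so is the number of uncut cycles. $\square$

## 9. The probability that there are no odd cycles

We need two asymptotic independence statements.

First, if $\theta=1$, Lemmas 4 and 5(b) show that the laws of $B$ and $B+1$ are at total variation distance $o(1)$. So the parity of $B$ is asymptotically uniform and independent of $B/\sqrt N$.

Second, repeat the factorial moment computation of section 5 for the uncut cycles, using Lemma 4 in place of Lemma 3. We may then insert a bounded continuous function of $B/\sqrt N$ and, if $\theta=1$, a function of the parity of $B$. The numbers of short uncut cycles are therefore asymptotically Poisson with means $\tau'_k/k$, and independent of these variables. By Lemma 8 and (9), the event $\{\chi=\emptyset\}$ is also asymptotically independent of them, and

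$$\mathbb P(\chi=\emptyset)\to\frac1K\sqrt{\frac2m}.\tag{19}$$

*Proof of iv).* By (L2), $n_{\rm odd}=0$ exactly when the following hold for $\delta_0=\frac12$:

- $\chi=\emptyset$;
- $j+k=B^\circ$;
- the lollipop has a loop or an odd stem.

By (11), the conditional probability that $j+k=B^\circ$, given the frame, $\chi$ and the list of blocks, is at most $C(B^\circ+1)^{-1/2}$. This holds whatever the number of slots.

By Lemma 6(b), the variable $N^{1/4}(B^\circ+1)^{-1/2}$ is uniformly integrable. In computing $N^{1/4}\,\mathbb P(n_{\rm odd}=0)$ we may therefore restrict to complete bounded frames and to $\varepsilon\le B^\circ/\sqrt N\le M$, at an arbitrarily small cost. In this range the conditional probability is $O(N^{-1/4})$, so using (16) produces an error $o(N^{-1/4})$.

For a frame with a loop there is a single term, $j=b$. For a frame with two slots there are $b/2+O(1)$ allowed pairs with $j+k=b$. All of them give an odd stem if $b+|\xi|$ is even, and none does otherwise.

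When $\theta=0$, $N$ is even and $\chi=\emptyset$, this parity condition always holds, because the vertices outside the lollipop are matched in pairs. When $\theta=1$, it holds asymptotically half of the time. Using (12), (13) and (19),

$$N^{1/4}\,\mathbb P(n_{\rm odd}=0)\to\frac1K\sqrt{\frac2m}\int\sqrt{\frac{\pi x}{2m}}\;m\Big(\alpha+\frac{2-\theta}4\kappa x\Big)\,\mu(dx).$$

Since $\alpha=0$ when $\theta=0$, equation (17) shows that the right side is $(2-\theta)\sqrt\pi\,\omega(0)/K$. By (18), $\omega(0)=\mathbb EL^{-1/2}/\pi$. This completes the proof of the Theorem. $\square$

## 10. The spectrum of $T$

We now prove the Proposition. Order the eigenvalues $\lambda_1=1,\lambda_2,\dots$ by decreasing modulus.

*Integer $\nu$.* The kernel $h(x-y)$ is totally non-negative [20]: $\det[h(x_a-y_b)]\ge0$ for all increasing sequences $(x_a)$ and $(y_b)$.

The exterior power $\wedge^jT$ acts on functions of increasing $j$-tuples, with kernel $\det[h(x_a+x'_b)]$. Substituting $y_b=-x'_{j+1-b}$ shows that $(-1)^{j(j-1)/2}\wedge^jT$ has a non-negative kernel. The kernel is positive when $y_1<x_1<y_2<\dots<y_j<x_j$, because the matrix is then triangular.

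So the square of this operator has a kernel that is positive near the diagonal. It is irreducible, since the set of increasing tuples is connected. By the Perron–Frobenius theorem its top eigenvalue is simple, with a positive eigenfunction.

It follows that $|\lambda_j|>|\lambda_{j+1}|$, and that $\lambda_1\cdots\lambda_j$ has the sign $(-1)^{j(j-1)/2}$. The eigenvalues thus alternate in sign and strictly decrease in modulus. For odd $k\ge3$ this gives

$$1-|\lambda_2|^k<\tau_k<1 .$$

*The case $\nu=1$.* Here $\phi=1-F$, so $\phi(X)$ is uniform on $[0,1]$. Therefore $Z=\frac12$ and $\kappa=\frac43$.

In the variable $s=\phi(x)$, the operator acts on $L^2([0,1],ds/s)$ by $Tf(s)=\int_{1-s}^1f(t)\,dt/t$. Hence

$$Ts^j=\frac{1-(1-s)^j}j,\qquad j\ge1 .$$

Thus $T$ is triangular on the dense space of polynomials that vanish at $0$. Being self-adjoint, it has exactly the eigenvalues $\lambda_j=(-1)^{j-1}/j$.

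The partial products of $\prod_{j\ge2}\frac{1+\lambda_j}{1-\lambda_j}$ telescope and tend to $\frac12$, while $\sum_{j\ge2}\lambda_j=\log2-1$. Therefore

$$\sum_{k\ge3\ \rm odd}\frac{\tau_k-1}k=\sum_{j\ge2}(\operatorname{artanh}\lambda_j-\lambda_j)=1-\frac32\log2,$$

and $K=\frac12$. $\square$

For $\nu=1$ we also have $\mathbb P(L>x)=e^{-x^2/3}$, so $\mathbb EL^{-1/2}=3^{-1/4}\Gamma(3/4)$. This gives the constant displayed in section 3.

## 11. Conclusions and outlook

At the symmetric point the odd cycles of the optimal assignment contain an exactly uniform random structure. The objects being permuted are blocks of consecutive vertices, and their number is of order $\sqrt N$. This accounts for the $\frac14\log N$ cycles and for the exponent $1/4$.

It also explains the observation of [1] that $kP_k$ is close to $1$. That value is the contribution of the top eigenvalue of $T$, and the other eigenvalues give a negative correction that decays exponentially in $k$.

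We have not treated the matrices $R_{ij}+\lambda R_{ji}$ with $\lambda<1$. In particular, the question raised in [1] about the even cycles for $0<\lambda<1$ remains open. There the two orientations of an edge have different costs, and a cycle no longer determines its dual variables. Another natural problem is to apply the same method to the fractional 2-factor, which is the corresponding relaxation of the symmetric travelling salesman problem.
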